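# Nearly Lossless Linear Compression of Data with Unmodelled Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian data whose mean depends on $M$ parameters can be reduced to $M$ linear combinations with no loss of Fisher information. We ask how many more are needed if up to $s$ pixels contain features absent from the model, such as emission lines, with unknown positions and arbitrary strengths. We treat the linearised model with independent Gaussian noise and fixed $M$, and let $s\to\infty$. With $K$ extra numbers and random weights, the smallest worst-case mean squared error exceeds its feature-free value by the fraction
$$(1+o(1))\,\frac sK\,\ln s\,\ln\frac{K^2}{s}.$$
This holds for $K$ between a multiple of $s\ln^2s$ and a power of $s$, provided no pixel has leverage above $K^{-5}$. The formula is otherwise independent of the model. The lower bound covers every linear compression chosen before the data are seen, and every estimator. Under the same conditions, compression can be asymptotically lossless exactly when $K\gg s\ln^2s$ if the weights are random, and exactly when $K\gg s^2$ if they are fixed.

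## 1 Introduction

Heavens, Jimenez & Lahav (2000, hereafter HJL), extending Tegmark, Taylor & Heavens (1997), showed that one weighted sum per parameter preserves the Fisher matrix of Gaussian data with known noise. Alsing & Wandelt (2018) generalised the construction to other likelihoods, and Heavens, Sellentin & Jaffe (2020) added numbers sensitive to a chosen family of alternative models. All these methods specify beforehand what the data may contain.

HJL point out that real spectra contain lines which the model omits, and suggest extra parameters for them. For $s$ lines at known positions this costs $s$ numbers. If the positions are unknown, the lines must be dealt with after the pixels have been discarded. Sparse recovery suggests that about $s\ln N$ numbers should do for $N$ pixels (Candès, Romberg & Tao 2006). However, compression mixes the noise of many pixels and hides weak lines (Arias-Castro & Eldar 2011), and the effects of hidden lines can add coherently.

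This paper finds the resulting loss, including its leading constant, in the regime stated in the abstract. The optimal scheme makes no attempt to locate the lines. It examines random subsets of the pixels at many sensitivities, and infers the total effect of the lines from that sample.

The closest statistical work concerns uncompressed data: estimating the sum of a sparse vector (Collier, Comminges & Tsybakov 2017), and estimating a Gaussian mean when some observations are shifted (Jin & Cai 2007; Kotekal & Gao 2024). Robust averages of block means (Huber 1964; Minsker & Ndaoud 2021) can be regarded as compression schemes, and are lossless when $K\gg s^2$. We know of no earlier result which optimises over the compression.

Several tools are borrowed. Sampling at many precisions comes from streaming algorithms (Indyk & Woodruff 2005; Andoni, Krauthgamer & Onak 2011), and the telescoping estimator follows Rhee & Glynn (2015). Our correction for lines which share a bin is a form of decompounding (Buchmann & Grübel 2003), done with characteristic functions as in Jin & Cai (2007). The lower bound draws on the column-length argument of Andoni et al. (2013) and the truncated likelihood ratios of Ingster (1997).

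Section 2 states the main theorem and gives the scheme; its error analysis is in the appendix. Section 3 proves that no scheme does better. Section 4 gives an example, and section 5 treats fixed weights.

## 2 Method

Take independent Gaussian pixels of known variance. Divide each by its standard deviation, linearise the mean about a fiducial model, and choose parameters in which the Fisher matrix is the identity. The data become
$$x=U\theta+n+e,\qquad n\sim\mathcal N(0,I_N),\qquad U^tU=I_M .$$
Here $\theta\in\mathbb R^M$, and $e$ is an unknown non-random vector with at most $s$ non-zero entries, which we call lines. Write $u_i$ for the rows of $U$, and $h=\max_i|u_i|^2$ for the largest leverage. The HJL numbers are $U^tx$. They have mean squared error $M$ when $e=0$, but one line can shift them arbitrarily far.

A *scheme* consists of a random matrix $B$ with at most $M+K$ rows, drawn independently of the data, and an estimator $\hat\theta(B,Bx)$, which may be randomised. Both may depend on $U$, $s$ and $K$. The risk is
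$$R=\frac1M\sup_{\theta,e}\mathbb E|\hat\theta-\theta|^2 ,$$
with the average taken over the noise and the random choices. Let $R^*$ be the infimum over schemes. Compression is *asymptotically lossless* if the risk tends to 1. Put
$$L=\ln s\,\ln(K^2/s),\qquad V=sL/K .$$

**Theorem 1.** *Fix $M$ and constants $c>0$, $C>1$. Let $s\to\infty$ with $c\,s\ln^2s\le K\le s^C$ and $h\le K^{-5}$. Then*
$$R^*=1+(1+o(1))\,V .$$
*The lower bound needs no condition on $h$, and holds even if all the lines are known to be positive.*

In the proofs $\delta>0$ is small and fixed, and is sent to zero after $s\to\infty$. Constants in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $M$. Other implied constants, and a generic exponent $\eta>0$, may also depend on $\delta,c,C$. All bounds are uniform in $U$, $\theta$ and $e$. The letter $Z$ denotes a standard normal variable.

### 2.1 A preliminary estimate

Suppose $s=o(G)$ and $G^2h\to0$. Divide the pixels into $G$ groups, with rows $U_g$ and data $x_g$, so that $\|GU_g^tU_g-I\|\le\frac12$ for every $g$. This is possible because a uniformly random division has
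$$\mathbb E\sum_g\|GU_g^tU_g-I\|_F^2\le MG^2h .$$
Record the $MG$ numbers $U_g^tx_g$, and let $\tilde\theta$ be the coordinatewise median of the least-squares estimates from the groups.

Without lines, the group errors in any coordinate are independent centred Gaussians of variance at most $2G$. For $0\le z\le\sqrt G$, each exceeds $z$ with probability at most $\frac12-z/(5\sqrt G)$. The lines alter at most $s$ groups, so Hoeffding's inequality gives
$$\Pr(|\tilde\theta_j-\theta_j|>z)\le2e^{-z^2/50},\qquad 10s/\sqrt G\le z\le\sqrt G. \tag{1}$$
The median lies between unaltered values, so also $\mathbb E|\tilde\theta-\theta|^4\lesssim G^3$.

For Theorem 1 take $G=\lceil\delta K/M\rceil$. Then
$$|\tilde\theta-\theta|\le\Delta_0:=\sqrt M\,(10s/\sqrt G+\ln K)\lesssim\sqrt s/\ln s, \tag{2}$$
except with probability smaller than every power of $1/K$.

### 2.2 Cleaning one weighted sum

Let $|w|\le1$ and $\max_iw_i^2\lesssim h$. We wish to estimate the weighted residual with the lines removed,
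$$T=w^t(x-e-U\tilde\theta).$$
We may assume $|w|=1$. Otherwise append artificial pixels with $u_i=e_i=0$, simulated noise and weights at most $\sqrt h$, and subtract their known contribution at the end.

Choose a threshold $t$ with $t^2\asymp L/K$, so that $st^2\asymp V\lesssim1$. Let $\rho=1+\delta$ and $m=\lceil(1+\delta)\ln s/\ln\rho\rceil$. For $k=0,\dots,m$ set
$$p_k=\rho^{-k},\qquad t_k=t\sqrt{p_k},\qquad \tau_k^2=2\ln\frac{K^{1+\delta}}{sp_k}.$$

**The compression.** Every pixel belongs to level 0, and we put $\pi_0=1$. Independently of other pixels, it also joins exactly one level $k\ge1$. The probabilities are $\pi_k=p_{k-1}-p_k$ for $k<m$, and $\pi_m=p_{m-1}$. Thus its level exceeds $j<m$ with probability $p_j$.

Level $k$ has $G_k=\lceil\pi_k\tau_k^2/t_k^2\rceil$ bins, and each of its pixels chooses one independently and uniformly. We record $\sum w_ix_i$ over each bin. Summing the arithmetic progression $\tau_k^2$, the number recorded is
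$$\sum_kG_k=\frac{\delta}{t^2}\sum_{k=1}^{m-1}\tau_k^2+O\!\left(\frac{\ln K}{t^2}\right)=(1+O(\delta))\frac L{t^2}. \tag{3}$$
The mean noise variance in a bin is $\sigma_k^2=\pi_k/G_k\le t_k^2/\tau_k^2$. For large $s$ it decreases with $k$.

**The estimator.** Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-\rho,\rho]$. For $j\le k$ define
$$\kappa_j(y)=y\,\chi(y/t_j),\qquad \kappa_{jk}(y)=\mathbb E\,\kappa_j\Big(y+\sqrt{\sigma_j^2-\sigma_k^2}\,Z\Big),$$
and put
$$\psi_0=\kappa_0,\qquad \psi_k=\sum_{j<k}\frac{\kappa_{j+1,k}-\kappa_{jk}}{p_j}\quad(k\ge1).$$
Write $\bar\kappa_j(a)=\mathbb E\kappa_j(a+\sigma_jZ)$. Since $\mathbb E\kappa_{jk}(a+\sigma_kZ)=\bar\kappa_j(a)$, the levels telescope:
$$\sum_{k=0}^m\pi_k\,\mathbb E\psi_k(a+\sigma_kZ)=\bar\kappa_m(a)\qquad\text{for all }a. \tag{4}$$
So an isolated line of any strength has mean effect at most $\rho t_m$.

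We must also correct for lines which share a bin, and for the error in $\tilde\theta$. Let $y_{kb}$ be the sum of $w_i(x-U\tilde\theta)_i$ over bin $b$ of level $k$; it can be computed from the recorded numbers. Write $\psi_k(y)=\int\hat\psi_k(\omega)e^{i\omega y}d\omega$, and set
$$\gamma_k=e^{-\sigma_k^2\omega^2/2},\qquad \hat D_k=\frac1{G_k\gamma_k}\sum_be^{i\omega y_{kb}}-1,\qquad r_k=\sigma_k^2(2s+\Delta_0|\omega|).$$
Let $[z]_r$ be the point nearest to $z$ in the ball of radius $r$ about 0, and let $H(z)=\ln(1+z)-z$. The estimator is $\hat T=\sum_k\hat T_k$, where
$$\hat T_k=\sum_b\psi_k(y_{kb})+G_k\int_{r_k\le1/2}\hat\psi_k\,\gamma_k\,H\big([\hat D_k]_{r_k}\big)\,d\omega. \tag{5}$$

**Proposition.** *Suppose $s_w$ lines lie in the support of $w$. Then $\hat T-T$ equals a centred variable $\Xi$ plus a remainder of mean square $o(V)$, where*
$$\operatorname{Var}\Xi\le(1+O(\delta))\,s_wt^2+o(V).$$
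*For given $e$, the variable $\Xi$ depends only on the noise in the support of $w$ and on the random choices made for this sum.*

The proof is in the appendix.

### 2.3 Estimation of many parameters

Cleaning each HJL number separately would waste a factor of $M$. We instead sort the pixels by the direction of $u_i$.

Let $d_1,\dots,d_J$ be a $\delta$-net of the unit sphere in $\mathbb R^M$. Assign each pixel with $u_i\ne0$ to a direction nearest to $u_i/|u_i|$. Let $w^{(j)}$ have entries $|u_i|$ on class $j$ and zero elsewhere. Then
$$U=\sum_jw^{(j)}d_j^t+U',\qquad \|U'\|_F\le\delta\sqrt M .$$

Put $W_j=|w^{(j)}|^2+\delta/J$, so that $\sum_jW_j=M+\delta$. Apply the Proposition independently to each $w^{(j)}/\sqrt{W_j}$, with $t^2=ML/(KW_j)$. By (3) this uses $(1+O(\delta))K$ numbers. The classes are disjoint, so their variables $\Xi$ are independent and their line counts add to at most $s$. After rescaling by $\sqrt{W_j}$, the variances add to at most $(1+O(\delta))MV$.

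Apply the Proposition also to each column of $U'/(\delta\sqrt M)$, with $t^2=L/(\delta K)$. This uses $O(\delta)K$ numbers and gives a rescaled mean squared error of $O(\delta)V$.

Combining the results gives an estimate of
$$U^t(x-e-U\tilde\theta)=\theta-\tilde\theta+U^tn .$$
Add $\tilde\theta$ to obtain $\hat\theta$. Then $\hat\theta-\theta=U^tn+\zeta$, with $\mathbb E|\zeta|^2\le(1+O(\sqrt\delta))MV$.

Adding a vector $Uv$ to the noise adds $v$ to $\tilde\theta$, and leaves the residual $x-U\tilde\theta$ unchanged. Hence $\zeta$ depends on $n$ only through $(I-UU^t)n$, and is independent of $U^tn$. It follows that
$$R\le1+(1+O(\sqrt\delta))V .$$
We have used $(1+O(\delta))K$ numbers. Running the construction with $K$ reduced by this factor, and then letting $\delta\to0$, proves the upper bound in Theorem 1.

## 3 The general case

We now consider an arbitrary scheme. Enlarge the row space of $B$ to contain the range of $U$. Let $P$ project onto the orthogonal complement of that range within the enlarged space. Then
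$$PU=0,\qquad \sum_iP_{ii}\le K+M,$$
and $Bx$ is a function of $B$, $U^tx$ and $Px=P(n+e)$.

For any finitely supported prior on admissible $e$,
$$M(R-1)\ge\inf_g\mathbb E\,|U^te-g(B,Px)|^2. \tag{6}$$
To see this, give $\theta$ an independent Gaussian prior whose variance tends to infinity. Estimating $\theta$ amounts to estimating $U^tn+U^te$. In the limit $U^tx$ becomes independent of $(B,n,e)$ in total variation, and so gives no help. The term $U^tn$ is independent of $(B,Px,e)$ and contributes exactly $M$.

### 3.1 Lines which imitate the parameters

Take $e_i=a_iQ_i$, where $a_i>0$ and the $Q_i$ are independent Poisson variables with positive means
$$\lambda_i=\lambda_i^0+u_i\cdot\beta/a_i .$$
Pixels with $u_i=0$ receive no lines. The mean of $e$ is a constant plus $U\beta$, which $P$ cannot distinguish from that constant. The next lemma bounds the information on $\beta$ that remains.

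Let $\varsigma_i=a_i\sqrt{P_{ii}}$ be the signal-to-noise ratio of a line in pixel $i$. For any cut $z_i\in[-\infty,\infty]$, define $q_i=\Pr(Z+\varsigma_i>z_i)$ and
$$F_i(z)=e^{\varsigma_iz-\varsigma_i^2/2}\,1_{\{z\le z_i\}}-1_{\{z+\varsigma_i\le z_i\}}-\varsigma_iz .$$

**Lemma.** *For fixed $P$, the Fisher matrix $\mathcal J$ of $Px$ for $\beta$ satisfies*
$$v^t\mathcal Jv\le\sum_{i:\,\varsigma_i>0}(u_i\cdot v)^2\left[\frac{q_i}{\lambda_ia_i^2}+\frac{\mathbb EF_i(Z)^2}{\varsigma_i^2}\right]. \tag{7}$$

*Proof.* Write $y=Px$, let $P_i$ be the $i$th column of $P$, and put $c_i=u_i\cdot v/a_i$. For bounded $g$, differentiating the Poisson laws gives
$$\partial_v\mathbb Eg(y)=\sum_ic_i\,\mathbb E\big[g(y+a_iP_i)-g(y)\big].$$
Terms with $P_{ii}=0$ vanish. For the others, let $Z_i=(Pn)_i/\sqrt{P_{ii}}$, and split the expectation using $I_i=1_{\{Z_i+\varsigma_i>z_i\}}$.

By the Poisson summation formula $\lambda\,\mathbb Ef(Q+1)=\mathbb E[Qf(Q)]$, the part with $I_i=1$ equals
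$$\mathbb E[g(y)I_i(Q_i-\lambda_i)/\lambda_i].$$
In the other part, absorb $a_iP_i$ into the Gaussian noise. This shifts $Z_i$ by $\varsigma_i$ and has likelihood ratio $e^{\varsigma_iZ_i-\varsigma_i^2/2}$. That part therefore equals $\mathbb E[g(y)(F_i(Z_i)+\varsigma_iZ_i)]$.

The linear terms cancel, since $\sum_ic_i\varsigma_iZ_i=(Uv)^tPn=0$. The score is thus $\mathbb E[S_1+S_2\mid y]$, where
$$S_1=\sum_ic_iI_i\frac{Q_i-\lambda_i}{\lambda_i},\qquad S_2=\sum_ic_iF_i(Z_i).$$
Conditioning on $n$ shows that $\mathbb ES_1S_2=0$ and $\mathbb ES_1^2=\sum_ic_i^2q_i/\lambda_i$.

Let $\Gamma$ be the correlation matrix of the $Z_i$. Since $P\preceq I$, we have $\Gamma\preceq\operatorname{diag}(1/P_{ii})$. Entrywise multiplication by a correlation matrix preserves this order and fixes diagonal matrices. So every entrywise power $\Gamma^{\circ l}$, $l\ge1$, obeys the same bound. These powers are the covariance matrices of the normalised Hermite polynomials of the $Z_i$. Each $F_i(Z)$ has mean zero, so its Hermite expansion gives
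$$\mathbb ES_2^2\le\sum_ic_i^2\,\mathbb EF_i(Z)^2/P_{ii}.$$
This last step is the variance form of the geometric Brascamp–Lieb inequality. Adding the two bounds proves (7). ∎

We use the van Trees inequality (Gill & Levit 1995) in the following form. If $\beta$ has density proportional to $\prod_j\cos^2(\pi\beta_j/2b)$ on $[-b,b]^M$, every estimator of $\beta$ has mean squared error at least
$$\mathcal R=\frac{M^2}{\sup_\beta\mathbb E_B\operatorname{Tr}\mathcal J+M\pi^2/b^2}. \tag{8}$$

To apply (6), condition the prior on the event $\mathcal E=\{\sum Q_i\le s\}$. Before conditioning, $U^te$ is a known constant plus $\beta$ plus a fluctuation of mean square at most $\mathcal V=\sup_\beta\sum_i\lambda_ia_i^2|u_i|^2$. An estimate of $\beta$ can be projected onto the box, after which its squared error is at most $4Mb^2$. The triangle inequality therefore gives
$$\sqrt{M(R-1)}\ge\sqrt{\big(\mathcal R-4Mb^2\Pr(\mathcal E^c)\big)_+}-\sqrt{\mathcal V}. \tag{9}$$

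### 3.2 Proof that no scheme does better

We look for a line strength at which the scheme sees too few pixels. For $s^{\delta-1}\le f\le s^{-\delta}$ define
$$\alpha^2=\frac{fL}K,\qquad \ell=\ln\frac K{sf}\ge\delta\ln K,\qquad \varsigma_*^2=2(1-3\delta)\ell,$$
$$\Omega(f)=\mathbb E_B\sum_i|u_i|^2\,1\{P_{ii}>|u_i|^2\varsigma_*^2/\alpha^2\}.$$
The quantity $p=\varsigma_*^2/\alpha^2$ decreases with $f$, and $|d\ln p/d\ln f|\ge1$. Hence
$$\int\Omega\,p\,d\ln f\le\int\Omega\,|dp|\le\mathbb E_B\sum_iP_{ii}\le K+M .$$
Direct integration gives $\int\varsigma_*^2\,d\ln f=(1-3\delta)(1-2\delta)L$. So some $f$ satisfies
$$\Omega(f)/\alpha^2\le(1+O(\delta))K/L. \tag{10}$$
This $f$ depends only on the law of $B$.

With this $f$, choose
$$a_i=\alpha/|u_i|,\qquad \lambda_i^0=(1-\delta)s|u_i|^2/M,\qquad b=\sqrt V/\delta .$$
Since $s\alpha=\sqrt{sfV}\ge s^{\delta/2}\sqrt V$, we have $\lambda_i=(1+o(1))\lambda_i^0$ throughout the box. Consequently $\Pr(\mathcal E^c)\to0$ and $\mathcal V\le s\alpha^2=o(V)$. Also
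$$\lambda_ia_i^2\ge(1-2\delta)\frac{s\alpha^2}M,\qquad \sum_i|u_i|^2\varsigma_i^2\le\alpha^2(K+M). \tag{11}$$

Choose the cuts as follows.

* If $\varsigma_i\le1$, take $z_i=\infty$. Then $q_i=0$ and $\mathbb EF_i^2=e^{\varsigma_i^2}-1-\varsigma_i^2\le\varsigma_i^4$.
* If $1<\varsigma_i\le\varsigma_*$, take $z_i=\varsigma_i+\delta\varsigma_*$. Then $q_i\le K^{-\eta}$. The first term of $F_i$ has mean at most 1 and is bounded by $e^{(1+2\delta)\varsigma_*^2/2}\le e^{(1-\delta)\ell}$. So $\mathbb EF_i^2\le3(e^{(1-\delta)\ell}+1+\varsigma_i^2)$.
* If $\varsigma_i>\varsigma_*$, take $z_i=-\infty$. Then $q_i=1$ and $\mathbb EF_i^2=\varsigma_i^2$.

In every case $\mathbb EF_i^2/\varsigma_i^2\le9\varsigma_i^2e^{(1-\delta)\ell}$. By (11), the second terms in (7) contribute to the trace at most a constant times
$$\alpha^2Ke^{(1-\delta)\ell}=L^2e^{-\delta\ell}/V=o(1/V).$$
The first terms from the middle class contribute $O(K^{1-\eta}/s)=o(1/V)$. By (10) and (11), those from the last class contribute on average at most $(1+O(\delta))M/V$.

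Thus (8) gives $\mathcal R\ge(1-O(\delta))MV$, and (9) gives $R-1\ge(1-O(\delta))V$. This completes the proof of Theorem 1. ∎

## 4 A worked example: the amplitude of a spectrum

For a flat spectrum of unknown amplitude, $M=1$ and $u_i=N^{-1/2}$, and the HJL number is the total flux. The sizes in our theorems can be understood as follows.

With $K$ equal bins, a line of height $\sqrt{N/K}$ is only as large as the noise in its bin. Yet $s$ such lines move the total by $s/\sqrt K$ standard errors. This is the origin of the threshold $s^2$.

The scheme of section 2 looks for fainter lines in smaller bins, which cover only a fraction $p$ of the spectrum. There are about $\ln s$ relevant values of $\ln p$. Each requires a squared detection threshold of about $2\ln(K/sp)$, and
$$\int_{1/s}^12\ln\frac K{sp}\,\frac{dp}p=L .$$

For $N\ge K^5$ and $K\sim s\ln^2s/\epsilon$ with fixed $\epsilon$, Theorem 1 says that the optimal error bar grows by a factor tending to $\sqrt{1+\epsilon}$. For $K\sim s^{3/2}$, the optimal excess variance is asymptotic to $2\ln^2s/\sqrt s$. By Theorem 2 below, every fixed set of weights of that size has excess variance at least of order $s^{1/4}$.

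## 5 Comparison with fixed weights

Binning and principal components use fixed weights. Many random projections use varying weights but give each pixel a predictable sensitivity. The following bound covers both situations.

**Theorem 2.** *(a) Suppose a scheme has $P_{ii}\le\bar P_i$ almost surely, for non-random $\bar P_i$ with $\sum_i\bar P_i\le K'$ and $K'>0$. If $s$ exceeds an absolute constant, then*
$$R-1\ge\frac1{2000M}\min\left(\frac{s^2}{K'},\frac s{\sqrt{K'}}\right).$$
*For any non-random $B$ this applies with $K'=K+M$.*

*(b) If $M$ is fixed, $s\to\infty$, $K/s^2\to\infty$ and $h\le K^{-5}$, there are schemes with non-random $B$ for which $R\to1$.*

Part (b) is the familiar behaviour of robust block averages, and is included for completeness.

*Proof.* (a) Use section 3.1 for the first parameter alone, so that $u_i$ is replaced by $u_{i1}$ and $\beta$ is a scalar. Put
$$\varsigma^2=\min(1,\sqrt{K'}/s),\qquad b=\frac{\varsigma s}{10\sqrt{K'}},\qquad a_i=\frac{\varsigma}{(\bar P_i+K'u_{i1}^2)^{1/2}},\qquad \lambda_i^0=\frac{2b|u_{i1}|}{a_i}.$$
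Cauchy–Schwarz gives $\sum_i\lambda_i\le3b\sqrt{2K'}/\varsigma<s/2$. Hence $\Pr(\mathcal E^c)\le2/s$ and $\mathcal V\le\varsigma^2s/(2K')=50b^2/s$.

All $\varsigma_i\le\varsigma\le1$, so the Lemma with $z_i=\infty$ gives $\mathcal J\le\varsigma^2$. As $\varsigma b\le1/10$, the scalar form of (8) gives $\mathcal R\ge b^2/10$. Then (9) gives $M(R-1)\ge b^2/20$ for large $s$, as claimed.

(b) Use section 2.1 with $G=\lfloor K/M\rfloor$. By (1) and the moment bound after it, $d=|\tilde\theta-\theta|$ has bounded fourth moment. Choose $\tau\to\infty$ with $\tau s/\sqrt G\to0$, and set
$$\hat\theta=\tilde\theta+G^{-1/2}\sum_g\big[\sqrt G\,U_g^t(x_g-U_g\tilde\theta)\big]_\tau .$$
With $\tilde\theta$ held fixed, deleting the lines changes this by at most $2s\tau/\sqrt G$. The argument in brackets then becomes $\zeta_g+m_g$. Here the $\zeta_g$ are independent centred Gaussians with bounded covariance, and $|m_g|\le2d/\sqrt G$. Without clipping, the error would be exactly $U^tn$.

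The clipped part $D(z)=z-[z]_\tau$ is odd and 1-Lipschitz. So $G^{-1/2}\sum_gD(\zeta_g)\to0$ in mean square. The same is true of
$$G^{-1/2}\sum_g|D(\zeta_g+m_g)-D(\zeta_g)|\le2d\left(\frac{\#\{g:|\zeta_g|>\tau/2\}}G+1_{\{4d>\tau\sqrt G\}}\right).$$
Hence $R\to1$. ∎

## 6 Discussion

In the regime of Theorem 1, the HJL count of one number per parameter acquires a second term. A fixed fractional increase $\epsilon$ in variance costs asymptotically $\ln^2s/\epsilon$ numbers per unmodelled line. This cost does not grow with the number of pixels or with the strengths of the lines. Theorem 2 shows that randomness is essential: the sensitivity given to each pixel must be unpredictable.

The result is asymptotic in $s$, so it concerns very long data streams with many defects more than short spectra. The condition $h\le K^{-5}$ is what our proof uses, and we have not tried to optimise it. We have assumed a linearised mean, independent Gaussian noise, and lines which depend on neither the noise nor the weights. We have not determined what happens when $M$ grows with $s$, or when later weights may depend on earlier compressed values.

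## Appendix

We prove the Proposition. Let $a_1,\dots,a_{s_w}$ now denote the non-zero values of $w_ie_i$. A pixel enters a given bin of level $k$ with probability $\sigma_k^2$. So that bin contains a line with probability at most $\epsilon_k=s\sigma_k^2$. Since $\tau_0^2\ge2\delta\ln K$,
$$\epsilon_k\lesssim p_k/\ln s,\qquad \sum_k\sqrt{\epsilon_k}=o(1),\qquad m\lesssim\ln s,\qquad \pi_k\le\rho p_k. \tag{12}$$

### A.1 Bounds on the functions $\psi_k$

Put $c_0=1$, $c_j=1/p_j-1/p_{j-1}$, $\phi_j(y)=y-\kappa_j(y)$ and $\phi_{jk}(y)=y-\kappa_{jk}(y)$. For $k\ge1$, summation by parts gives
$$\psi_k=\sum_{j<k}c_j(\kappa_k-\kappa_{jk})=\sum_{j<k}c_j(\phi_{jk}-\phi_k),\qquad \sum_{j\le i}c_j=1/p_i. \tag{13}$$

*Fourier norms.* Scaling gives $\|\hat\kappa_j\|_1\lesssim t_j$ and $\|\omega\hat\kappa_j\|_1\lesssim1$. Gaussian smoothing cannot increase these norms. Summing geometric series, for all $k\ge0$,
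$$\|\hat\psi_k\|_1\lesssim t^2/t_k,\qquad \|\omega\hat\psi_k\|_1\lesssim1/p_k. \tag{14}$$

*Pure noise.* Since $\phi_j$ vanishes on $[-t_j,t_j]$,
$$\mathbb E\phi_j(\sigma_jZ)^2\lesssim t_j^2e^{-\tau_j^2/2}\lesssim p_j^2VK^{-1-\delta}.$$
By Jensen's inequality the same bound holds for $\mathbb E\phi_{jk}(\sigma_kZ)^2$. So (13) gives
$$\mathbb E\psi_k(\sigma_kZ)^2\lesssim m^2VK^{-1-\delta}\qquad(k\ge1). \tag{15}$$

*Pointwise bounds.* For $k\ge1$ and $X=\max(|y|,t_k)$ we claim that
$$|\psi_k(y)|\le(1+O(\delta))\,t^2/X. \tag{16}$$
As $0\le\chi\le1$, we have $|\kappa_k(y)-\kappa_{jk}(y)|\le|y|+\sigma_j$. The terms of (13) with $\rho^2t_j\ge X$ have $\sum c_j\le\rho^4t^2/X^2$. They therefore contribute at most $\rho^4t^2/X+O(t^2/(X\tau_0))$.

For the other terms $X=|y|$ and $\kappa_k(y)=0$. Chebyshev's inequality gives $|\kappa_{jk}(y)|\lesssim t_j\sigma_j^2/X^2$, so they contribute $O(t^2/(X\tau_0^2))$. This proves (16).

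If $|y|\le t_k/\rho$, then $\phi_k(y)=0$, and Gaussian tails give $|\phi_{jk}(y)|\lesssim t_jK^{-\eta}$. Hence
$$|\psi_k(y)|\lesssim K^{-\eta}t^2/t_k\qquad(|y|\le t_k/\rho). \tag{17}$$

*One line.* For every $a$,
$$\sum_{k\ge1}\pi_k\,\mathbb E\psi_k(a+\sigma_kZ)^2\le(1+O(\delta))\,t^2. \tag{18}$$
Indeed, the event $|\sigma_kZ|>\delta t_k/4$ has probability $O(K^{-\eta})$. By (16), these events contribute $O(mK^{-\eta}t^2)$ in all. Outside them, levels with $t_k\ge\rho^2|a|$ are negligible by (17). On the remaining levels $|a+\sigma_kZ|\ge(1-\delta)|a|$, so $\psi_k^2\le(1+O(\delta))t^4/a^2$. Those levels have total probability at most $\rho^5a^2/t^2$, which proves (18).

### A.2 Equalising the bins

By (5) and (14), $|\hat T|$ is bounded by a power of $K$. So are the fourth moments of $T$ and of the variables $X_0,X_+$ defined below. The event on which (2) fails therefore contributes $o(V)$ to the remainder, and we bound the remainder on the event (2).

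Given the allocation of pixels, the noise in a bin is $S_{kb}Z_{kb}$, where $S_{kb}^2$ is the sum of $w_i^2$ over the bin and $Z_{kb}$ is standard normal. If $S_{kb}=0$, draw $Z_{kb}$ afresh. The $Z_{0b}$ are independent of each other and of the allocation. The same is true of the family with $k\ge1$. We never need independence between the two families.

Put $\nu_{kb}=\sigma_kZ_{kb}$, let $A_{kb}$ be the sum of the $a_i$ in the bin, and let $\Delta=w^tU(\theta-\tilde\theta)$, so $|\Delta|\le\Delta_0$. Independence of the allocations gives
$$\mathbb E(S_{kb}-\sigma_k)^2\le\frac{\operatorname{Var}S_{kb}^2}{\sigma_k^2}\lesssim h,\qquad \mathbb E\Big|\sum_{i\in\text{bin}}w_iu_i-\sigma_k^2U^tw\Big|^2\le\sigma_k^2h .$$
Since $\sigma_k\Delta_0\lesssim1$, replacing $y_{kb}$ by
$$y_{kb}=\nu_{kb}+A_{kb}+\sigma_k^2\Delta \tag{19}$$
changes it by $O(\sqrt h)$ in root mean square.

The function $H$ is $2r$-Lipschitz on the disc of radius $r\le1/2$. So $\hat T$ is Lipschitz in each $y_{kb}$, with constant $2\|\omega\hat\psi_k\|_1\lesssim s^{1+\delta}$. The total change is $O(Ks^{1+\delta}\sqrt h)=o(\sqrt V)$, because $h\le K^{-5}$. We may therefore assume (19), and similarly that $T=\Delta+\sum_b\nu_{0b}$.

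### A.3 Removing the bias

Fix a level and drop its index. Let $\hat\Phi=G^{-1}\sum_be^{i\omega(\nu_b+A_b)}$. Its mean is
$$\Phi=\gamma\prod_i\big(1+\sigma^2(e^{i\omega a_i}-1)\big).$$

We use the Efron–Stein inequality (Boucheron, Lugosi & Massart 2013, Theorem 3.1). If $Y$ is a function of independent variables, and $Y^{(i)}$ is any function of all but the $i$th, then $\operatorname{Var}Y\le\sum_i\mathbb E|Y-Y^{(i)}|^2$. Applied to the bin noises and the allocations of the lines, it gives
$$\mathbb E|\hat\Phi-\Phi|^2\lesssim(G+s\pi)/G^2\lesssim1/G .$$

Define
$$D=e^{i\omega\sigma^2\Delta}\,\Phi/\gamma-1,\qquad \Lambda=\sigma^2\Big(i\omega\Delta+\sum_i(e^{i\omega a_i}-1)\Big).$$
Both have modulus at most $r$. Where $r\le1/2$, taking logarithms gives $D+H(D)=\Lambda+O(s\sigma^4)$. Also
$$\gamma(\hat D-D)=e^{i\omega\sigma^2\Delta}(\hat\Phi-\Phi),\qquad \gamma\,|H([\hat D]_r)-H(D)|\le2r|\hat\Phi-\Phi|,$$
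the second inequality holding where $r\le1/2$.

Where $r>1/2$, we have $\sigma^2\omega^2\gtrsim(\sigma\Delta_0)^{-2}\gtrsim\ln^3s$. There $\gamma$ is smaller than every power of $1/K$, so the contribution of $\gamma(D-\Lambda)$ is negligible.

Since $\psi$ is odd, $\int\hat\psi\gamma\,d\omega=0$, and the first term of (5) equals $G\int\hat\psi\gamma\hat D\,d\omega$. Consequently
$$\hat T_k=G\int\hat\psi\gamma\Lambda\,d\omega+G\int\hat\psi\,(\hat\Phi-\Phi)\,d\omega+E_k, \tag{20}$$
where, apart from that negligible contribution,
$$|E_k|\lesssim G\int|\hat\psi|\,\big(r|\hat\Phi-\Phi|+s\sigma^4\big)\,d\omega .$$
This holds for all $|\Delta|\le\Delta_0$ simultaneously, so it does not matter that $\Delta$ depends on the data. By (14), the root mean square of the right side is at most a constant times
$$\sqrt{G_k}\left(\frac{\epsilon_kt^2}{t_k}+\frac{\sigma_k^2\Delta_0}{p_k}\right)+\epsilon_kt\ \lesssim\ \sqrt{\epsilon_kV}+\frac{\Delta_0t}{\tau_0}.$$
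By (2) and (12), the sum over levels is $o(\sqrt V)$.

The first term in (20) equals
$$\pi_k\Big[\Delta\,\mathbb E\psi_k'(\sigma_kZ)+\sum_i\mathbb E\psi_k(a_i+\sigma_kZ)\Big].$$
By (4) and its derivative at $a=0$, these terms add to
$$\Delta\,\bar\kappa_m'(0)+\sum_i\bar\kappa_m(a_i)=\Delta+O(\Delta_0e^{-\tau_m^2/2})+O(st_m)=\Delta+o(\sqrt V).$$
Here we used $p_m\le s^{-1-\delta}$.

Thus, up to a remainder of mean square $o(V)$, the error $\hat T-T$ is the sum of the centred versions of
$$X_0=\sum_b\big(\kappa_0(\nu_{0b}+A_{0b})-\nu_{0b}\big),\qquad X_+=\sum_{k\ge1}\sum_b\psi_k(\nu_{kb}+A_{kb}).$$

### A.4 The variance

With all lines deleted, $X_+$ has variance $O(m^2K^{-\delta}V)=o(V)$ by (15). Let $Y$ be the change caused by the lines.

The conditional mean $\mathbb E[Y\mid\nu]$ is a sum of independent terms, one per bin, bounded by $2\epsilon_k\sup|\psi_k|$. Its variance is at most a constant times
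$$\sum_kG_k\epsilon_k^2t^4/t_k^2\lesssim V\sum_k\epsilon_k=o(V).$$

For the conditional variance apply Efron–Stein, with $Y^{(i)}$ obtained by deleting line $i$. At level $k$, that line shares its bin with probability at most $\epsilon_k$. So by (15), (16) and (18),
$$\mathbb E(Y-Y^{(i)})^2\le\sum_{k\ge1}\pi_k\Big[\mathbb E\big(\psi_k(a_i+\sigma_kZ)-\psi_k(\sigma_kZ)\big)^2+O(\epsilon_kt^4/t_k^2)\Big]\le(1+O(\delta))\,t^2 .$$
Hence $\operatorname{Var}X_+\le(1+O(\delta))s_wt^2+o(V)$.

Treat $X_0$ in the same way. Without lines it is $-\sum_b\phi_0(\nu_{0b})$, which has variance $o(V)$. The conditional mean of the change has variance $O(G_0\epsilon_0^2t^2)=o(V)$. In Efron–Stein, delete line $i$ and add the constant $\kappa_0(a_i)$. Every line is present at level 0, and $\kappa_0$ has a bounded Lipschitz constant. Each term is therefore $O(\sigma_0^2+\epsilon_0t^2)=o(t^2)$, and $\operatorname{Var}X_0=o(V)$.

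Taking $\Xi=X_+-\mathbb EX_+$ proves the Proposition. ∎
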